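\documentclass[letterpaper]{article}
\usepackage{times,amsmath,amssymb,amsthm,tikz}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{restated}[2]{\medskip\noindent\textbf{#1~\ref{#2}.}\itshape}{\par\medskip}

\newcommand{\GG}{\mathcal{G}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\CPoA}{\textup{C-PoA}}
\newcommand{\rr}{\mathbf{r}}
\newcommand{\xx}{\mathbf{x}}
\newcommand{\yy}{\mathbf{y}}
\newcommand{\lab}[1]{\mathsf{#1}}

\begin{document}

\title{Routing Games with Diverse Strict Uncertainty:\\ When the Worst Type Determines the Price of Anarchy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study nonatomic routing games with one source and one target, in which each agent minimizes her worst-case cost under her own level of distance-based uncertainty. For affine costs on parallel links, Meir and Parkes bounded the price of anarchy of such a population by a product of two factors, one for each extreme type. We show that for polynomial costs with nonnegative coefficients, the exact worst-case value is the larger of the worst-case values of the two extreme types. This holds on all series-parallel networks that offer a choice of route, and more generally on chains of one-way ladders. We also prove the converse: on every other directed network, the bound fails for some population. For affine costs and uncertainty levels in $[1,4]$, the worst-case price of anarchy of a network is therefore either at most $4/3$ or at least $7/4$.
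\end{abstract}

\section{Introduction}

Agents in a congestion game rarely know the loads they will meet. In the distance-based model of Meir and Parkes~\cite{MP15}, an agent with uncertainty level $r\ge1$ regards any load within a factor $r$ of the reference load as possible. If she minimizes her \emph{worst-case cost} (WCC), she acts as though every load were multiplied by $r$. Some caution of this kind benefits society. With affine costs and a common level $r$, the price of anarchy is $4/3$ at $r=1$, falls to $1$ at $r=2$, and returns to $4/3$ only at $r=4$~\cite{MP15,MP18}.

A real population mixes several levels. One would hope that a guarantee which holds for each type separately also holds for the mixture. We call this the \emph{worst-type bound}. Meir and Parkes~\cite{MP15} gave a result in this direction for affine costs on parallel links, and Brown and Marden~\cite{BM17a,BM20} showed that it does not extend to all networks. In the worst case over games, that result gives $8/3$ for levels in $[1,4]$, although each of these levels alone guarantees $4/3$. This leaves two questions: what the right bound is, and on which networks it holds.

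\paragraph{Our contribution.}
We answer both questions for WCC agents with a common source and target, and for polynomial costs with nonnegative coefficients and degree at most $d$. Let $q_d(r)$ be the worst price of anarchy when all agents have level $r$.

We prove that on any \emph{chain of ladders}, a population with levels between $r_{\min}$ and $r_{\max}$ has price of anarchy at most
\[
\max\{q_d(r_{\min}),\,q_d(r_{\max})\}.
\]
The bound is tight on each such network that has at least two routes (Theorem~\ref{th:main}). Chains of ladders include all series-parallel networks, and also the Braess network. Compared with~\cite{MP15}, the product becomes a maximum, the costs may have any degree, and the links need not be parallel.

We then show that the class of networks cannot be enlarged. For every $d\ge1$ and every other network, cyclic or not, some population with two types violates the bound (Theorem~\ref{th:char}).

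Our bound is a worst case over games. One factor in~\cite{MP15} refers to the given game, so on a particular instance with parallel links that bound may be smaller than ours. Proposition~\ref{prop:instance} shows that this game-by-game form already fails on series-parallel networks. The proof of the graph-theoretic Theorem~\ref{th:structure} is in the Appendix.

\section{Preliminaries}

\paragraph{Networks.}
A \emph{network} is a finite directed multigraph $G=(V,E)$ with a source $s$ and a target $t\ne s$, in which every vertex and edge lies on a \emph{route}, that is, a simple directed $s$--$t$ path. Vertices other than $s,t$ are \emph{inner}. A network is \emph{series-parallel} if it is built from single edges by series and parallel compositions. We fix such a construction and call the networks that appear in it \emph{components}. A path \emph{across} a component is a directed path from its source to its target.

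A \emph{(one-way) ladder} has two vertex-disjoint directed paths: an \emph{upper rail} that starts at the source, and a \emph{lower rail} that ends at the target. A rail may be a single vertex. The ladder also has \emph{rungs} $H_1,\dots,H_p$, $p\ge1$, such that:
\begin{itemize}
\item $H_j$ is a series-parallel network from a vertex $u_j$ of the upper rail to a vertex $v_j$ of the lower rail, and is otherwise disjoint from the rails and the other rungs;
\item $u_1,\dots,u_p$ and $v_1,\dots,v_p$ appear in this order on their rails, with repetitions allowed;
\item $u_p$ is the last vertex of the upper rail, and $v_1$ is the first vertex of the lower rail.
\end{itemize}
A \emph{chain of ladders} is a series composition of one or more ladders, and is acyclic. Every series-parallel network is a ladder with one rung. The Braess network is the ladder with rails $s\to a$ and $b\to t$ and rungs $sb,ab,at$. See Figure~\ref{fig}.

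\paragraph{Nonatomic routing games.}
A \emph{degree-$d$ game} $\GG$ on $G$, where $d\ge1$ is an integer, has costs $c_e(x)=\sum_{k=0}^d a_{e,k}x^k$ with all $a_{e,k}\ge0$. It is \emph{affine} if $d=1$. There are finitely many types of agents, each of positive mass. All our games are symmetric: every agent may use every route. A \emph{state} $\xx$ divides each type among the routes. We write $x_e$ for the load on $e$, and call a path \emph{loaded} if all its edges have positive load. The social cost is $SC(\xx)=\sum_e x_ec_e(x_e)$.

\paragraph{Uncertainty and equilibrium.}
Type $i$ has an uncertainty level $r_i\ge1$. We write $\rr=(r_i)_i$, and $r_{\min},r_{\max}$ for the extreme levels. The worst-case cost of a route $P$ for type $i$ is $\sum_{e\in P}c_e(r_ix_e)$. A state is an \emph{equilibrium} if every type uses only routes that minimize its worst-case cost. An equilibrium always exists (see~\cite{MP15}).

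\paragraph{The price of anarchy.}
$\CPoA(\GG,\rr)$ is the least $\rho\ge1$ such that $SC(\xx)\le\rho\,SC(\yy)$ for every equilibrium $\xx$ and every state $\yy$. The bound of~\cite{MP15} for affine games on parallel links is
\begin{equation}\label{eq:old}
\CPoA(\GG,\rr)\le\alpha\cdot\max\{1,r_{\max}/2\},
\end{equation}
where $\alpha=\CPoA(\GG,r_{\min})$ is the price of anarchy with all agents at level $r_{\min}$ if $r_{\min}<2$, and $\alpha=1$ otherwise.

\begin{figure}[t]
\centering
\begin{tikzpicture}[>=stealth,scale=0.95]
\node (u1) at (0,0.7) {$s$};
\node (u2) at (1.7,0.7) {$u_2$};
\node (u3) at (3.4,0.7) {$u_3$};
\node (v1) at (0.9,-0.7) {$v_1$};
\node (v2) at (2.6,-0.7) {$v_2$};
\node (v3) at (4.3,-0.7) {$t$};
\draw[->] (u1)--(u2); \draw[->] (u2)--(u3);
\draw[->] (v1)--(v2); \draw[->] (v2)--(v3);
\draw[->,double] (u1)--node[left]{$H_1$}(v1);
\draw[->,double] (u2)--node[left]{$H_2$}(v2);
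\draw[->,double] (u3)--node[left]{$H_3$}(v3);
\node (S) at (6.5,0) {$\lab S$};
\node (A) at (8.5,1) {$\lab A$};
\node (B) at (8.5,-1) {$\lab B$};
\node (T) at (10.5,0) {$\lab T$};
\draw[->] (S)--node[below]{$f_1$}(A);
\draw[->] (B)--node[above]{$f_2$}(T);
\draw[->] (A)--(B); \draw[->] (S)--(B); \draw[->] (A)--(T);
\draw[->,dashed] (S) to[bend left=30] (A);
\draw[->,dashed] (B) to[bend right=30] (T);
\draw[->,dashed] (B) to[bend right=30] (A);
\draw[->,dashed] (S) .. controls (6.5,2.1) and (10.5,2.1) .. (T);
\end{tikzpicture}
\caption{\label{fig}Left: a ladder, whose rungs are arbitrary series-parallel networks. Right: the changes of label in an obstruction (Section~\ref{sec:converse}). The routes $Z,P_1,P_2$ use solid arrows. The route $R$ avoids $f_1,f_2$ by using one dashed arrow.}
\end{figure}

\section{Equilibrium Quality with WCC Players}

\subsection{Homogeneous uncertainty}

Define
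\begin{equation}\label{eq:q}
q_d(r)=\max_{k,k'\in\{0,\dots,d\}}\ \sup_{0\le\sigma<1<\tau}\
\frac{(\tau-1)r^{-k}+(1-\sigma)r^{-k'}}{(\tau-1)r^{-k}\sigma^{k+1}+(1-\sigma)r^{-k'}\tau^{k'+1}}.
\end{equation}
Each fraction comes from a game on two parallel links, with costs
\begin{equation}\label{eq:twolink}
c_1(x)=\Big(\frac{x}{r(\tau-1)}\Big)^{k},\qquad c_2(x)=\Big(\frac{x}{r(1-\sigma)}\Big)^{k'}.
\end{equation}
At loads $(\tau-1,\,1-\sigma)$ agents of level $r$ are indifferent, and the social cost is the numerator. The loads $(\sigma(\tau-1),\,\tau(1-\sigma))$ have the same total, and their social cost is the denominator.

For $\rho\ge1$, two slopes describe the effect of decreasing and of increasing a load:
\[
D_k=\sup_{0\le\sigma<1}\frac{1-\rho\sigma^{k+1}}{1-\sigma},\qquad
I_k=\inf_{\tau>1}\frac{\rho\tau^{k+1}-1}{\tau-1}.
\]
Directly from the definitions, $D_0=1$, $I_0=\rho$, and $1\le D_k\le k+1\le\rho(k+1)\le I_k$.

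\begin{lemma}\label{lem:slopes}
Let $\rho,r\ge1$.
\begin{enumerate}
\item[(a)] $q_d(r)\le\rho$ if and only if $D_kr^{-k}\le I_{k'}r^{-k'}$ for all $k,k'\in\{0,\dots,d\}$.
\item[(b)] $1\le q_d(r)<\infty$, and on any closed bounded interval $q_d$ is largest at an endpoint.
\item[(c)] $I_k\ge\rho^{1-k/d}I_d^{k/d}$ for $0\le k\le d$.
\item[(d)] $q_1(r)=\frac{\gamma^2}{4(\gamma-1)}$, where $\gamma=\max\{r,4/r\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The fraction in~\eqref{eq:q} is at most $\rho$ exactly when
\[
(\tau-1)r^{-k}(1-\rho\sigma^{k+1})\le(1-\sigma)r^{-k'}(\rho\tau^{k'+1}-1).
\]
Divide by $(\tau-1)(1-\sigma)$.

(b) The fraction is $1$ for $k=k'=0$, and the conditions in (a) hold for $\rho=(d+1)r^d$. For fixed $\rho$, each condition holds on an interval of values of $r$. Hence $\{r:q_d(r)\le\rho\}$ is an interval.

(c) Put $\theta=k/d$. For $\tau>1$, H\"older's inequality gives
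\[
\rho\tau^{k+1}=(\rho\tau^{d+1})^\theta(\rho\tau)^{1-\theta}
\ge\big(1+I_d(\tau-1)\big)^\theta\big(1+\rho(\tau-1)\big)^{1-\theta}
\ge1+I_d^\theta\rho^{1-\theta}(\tau-1).
\]

(d) Optimizing gives $D_1=2\rho-2\sqrt{\rho^2-\rho}$ and $I_1=2\rho+2\sqrt{\rho^2-\rho}$, so $D_1I_1=4\rho$. The nontrivial conditions in (a) are $r\le I_1$ and $D_1\le\rho r$, which together say $I_1\ge\gamma$. As a function of $\rho$, $I_1$ increases from $2$, and its inverse is $\rho=I_1^2/(4(I_1-1))$.
\end{proof}

Now fix a degree-$d$ game, a vector $\rr$ and an equilibrium $\xx$. Set
\[
\rho=\max_i q_d(r_i),\qquad z_i=r_i^d,\qquad z^*=I_d/\rho.
\]
We identify type $i$ with the number $z_i$. The worst-case cost of $e$ for type $z$ is
\[
g_e(z)=c_e(z^{1/d}x_e)=\sum_{k=0}^d a_{e,k}x_e^k\,z^{k/d}.
\]
With this change of variable, $g_e$ belongs to the class $\KK$ of nonnegative, nondecreasing, concave functions on $[0,\infty)$. This class is closed under sums and minima. Let
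\[
\ell_e=\min_i\ \min\{1,z^*/z_i\}\,g_e(z_i).
\]
Since $g_e\in\KK$, we have $\ell_e\le g_e(z^*)$. For a path $P$ we write $\ell(P)=\sum_{e\in P}\ell_e$ and $g_P=\sum_{e\in P}g_e$.

\begin{lemma}\label{lem:edge}
For every edge $e$ and every $y\ge0$,
\[
x_ec_e(x_e)-\rho\,yc_e(y)\le\rho\,\ell_e\,(x_e-y)^+-\rho\,g_e(z^*)\,(y-x_e)^+.
\]
\end{lemma}

\begin{proof}
Suppose $y\le x_e$. Then $x_e^{k+1}-\rho y^{k+1}\le D_kx_e^k(x_e-y)$. For any type $i$, Lemma~\ref{lem:slopes}(a) with $k'=0$ and $k'=d$ gives $D_k\le\rho\min\{1,z^*/z_i\}r_i^k$. Multiply by $a_{e,k}$, sum over $k$, and minimize over $i$.

Suppose $y>x_e$. Then $\rho y^{k+1}-x_e^{k+1}\ge I_kx_e^k(y-x_e)$, also when $x_e=0$. Lemma~\ref{lem:slopes}(c) gives $I_k\ge\rho(z^*)^{k/d}$. Multiply by $a_{e,k}$ and sum over $k$.
\end{proof}

With a single level, the usual smoothness argument for biased costs~\cite{BSS11,MP18} now applies.

\begin{proposition}\label{prop:hom}
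If all agents have level $r$, then $\CPoA(\GG,r)\le q_d(r)$ for every degree-$d$ game on every network. The bound is tight on two parallel links.
\end{proposition}

\begin{proof}
Here $\ell_e=\kappa\,c_e(rx_e)$, with $\kappa>0$ independent of $e$. By Lemma~\ref{lem:edge} and $\ell_e\le g_e(z^*)$,
\[
SC(\xx)-\rho\,SC(\yy)\le\rho\kappa\sum_e c_e(rx_e)(x_e-y_e).
\]
The sum is at most $0$, since $\xx$ uses only routes of least worst-case cost. The games~\eqref{eq:twolink} give tightness.
\end{proof}

For $d=1$ this is the known value~\cite{MP18}: $4/(4r-r^2)$ for $r\le2$, and $r^2/(4(r-1))$ for $r\ge2$.

\subsection{Diverse population}

With several levels, a loaded path may consist of pieces chosen by different types, and need not be a best response for anyone. We will compare such a path with the costs of the single type $z^*$. This type is usually absent from the population, so we interpolate between the types that are present.

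Let $\Theta$ be a nonempty finite set of positive numbers, and let $g\in\KK$. Define $g^\Theta$ to be the function that is $0$ at $0$, agrees with $g$ on $\Theta$, is linear between consecutive points of $\Theta\cup\{0\}$, and is constant from $\max\Theta$ on. Put $\Psi_\Theta(g)=g^\Theta(z^*)$.

\begin{lemma}\label{lem:psi}
For $g\in\KK$ the following hold.
\begin{enumerate}
\item[(a)] $\Psi_\Theta(g)$ is a linear combination of the values $g(z)$, $z\in\Theta$, with nonnegative coefficients that do not depend on $g$.
\item[(b)] If $\emptyset\ne\Theta'\subseteq\Theta$, then $\Psi_{\Theta'}(g)\le\Psi_\Theta(g)\le g(z^*)$.
\item[(c)] If $\Theta$ is a nonempty set of types of the game, then $\ell_e\le\Psi_\Theta(g_e)$ for every edge $e$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) holds by construction. Since $g$ is concave and nondecreasing and $g(0)\ge0$, we have $g^\Theta\le g$, and the slopes of $g^\Theta$ are nonnegative and nonincreasing. Thus $g^\Theta\in\KK$, and $g^{\Theta'}=(g^\Theta)^{\Theta'}\le g^\Theta\le g$. This proves (b). For (c), take any $z\in\Theta$. Then $\ell_e\le\min\{1,z^*/z\}g_e(z)=\Psi_{\{z\}}(g_e)$, and (b) applies.
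\end{proof}

Assume now that $G$ is a chain of ladders. For a component $H$ of a rung, let $\Theta(H)$ be the set of types that send positive mass through $H$ in $\xx$. Let $g_H\in\KK$ be the pointwise minimum of $g_P$ over the paths $P$ across $H$. An agent who uses an edge of $H$ uses a whole path across $H$. Since $G$ is acyclic, she may replace any part of her route by any directed path with the same ends.

\begin{lemma}\label{lem:sp}
If $P$ is a loaded path across a component $H$ of a rung, then $\ell(P)\le\Psi_{\Theta(H)}(g_H)$.
\end{lemma}

\begin{proof}
As $P$ is loaded, $\Theta(H)\neq\emptyset$. We use induction on $H$. For a single edge the claim is Lemma~\ref{lem:psi}(c).

If $H$ is the series composition of $H'$ and $H''$, then $\Theta(H')=\Theta(H'')=\Theta(H)$ and $g_H=g_{H'}+g_{H''}$. Add the two inequalities and use linearity.

If $H$ is the parallel composition of $H'$ and $H''$, say that $P$ lies in $H'$. A type that uses $H'$ has a cheapest path across $H$ inside $H'$. So $g_{H'}=g_H$ on $\Theta(H')$, and Lemma~\ref{lem:psi}(a,b) gives
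\[
\ell(P)\le\Psi_{\Theta(H')}(g_{H'})=\Psi_{\Theta(H')}(g_H)\le\Psi_{\Theta(H)}(g_H).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:cycle}
In a chain of ladders, every simple cycle of the underlying undirected graph consists of two directed paths with the same start and the same end. If one of them, $P$, is loaded, and the other is $Q$, then $\ell(P)\le g_Q(z^*)$.
\end{lemma}

\begin{proof}
By induction on the construction, every simple undirected path from the source to the target of a series-parallel network is directed. The cycle lies in one ladder, and we consider two cases.

\emph{Case I: the cycle lies in one rung.} The smallest component $H$ containing it is a parallel composition, and the cycle consists of one path across each of the two parts. By Lemmas~\ref{lem:sp} and~\ref{lem:psi}(b),
\[
\ell(P)\le\Psi_{\Theta(H)}(g_H)\le g_H(z^*)\le g_Q(z^*).
\]

\emph{Case II: it does not.} The cycle then contains a path across each rung whose edges it uses. It uses at least two rungs, because the rails are disjoint paths. Suppose it uses $H_j$. The parts of the ladder before and after $H_j$ share only $u_j$ and $v_j$, so the rest of the cycle lies in just one of these parts. Hence $H_j$ is the first or the last rung used, and there are exactly two, say $H_i$ and $H_j$ with $i<j$.

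The cycle thus consists of two paths from $u_i$ to $v_j$. One crosses $H_i$ and continues on the lower rail. The other follows the upper rail and then crosses $H_j$. In both cases $P$ is made of a path across a rung $H$ and a possibly empty rail segment $F$.

Every agent who crosses $H$ also uses $F$, since no rung leaves the lower rail or enters the upper rail. She could use $Q$ instead. So $g_H+g_F\le g_Q$ on $\Theta=\Theta(H)$, and Lemmas~\ref{lem:sp} and~\ref{lem:psi} give
\[
\ell(P)\le\Psi_\Theta(g_H)+\Psi_\Theta(g_F)\le\Psi_\Theta(g_Q)\le g_Q(z^*).\qedhere
\]
\end{proof}

\begin{theorem}\label{th:main}
Let $\GG$ be a symmetric degree-$d$ game on a chain of ladders $G$, and let $\rr$ be any uncertainty vector. Then
\begin{equation}\label{eq:main}
\CPoA(\GG,\rr)\le\max\{q_d(r_{\min}),\,q_d(r_{\max})\}.
\end{equation}
If $G$ has at least two routes, then for every $\rr$ the supremum of the left side over costs and masses equals the right side.
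\end{theorem}

\begin{proof}
By Lemma~\ref{lem:slopes}(b), the right side is $\rho$. Let $\xx$ be an equilibrium and $\yy$ any state. Give each edge the value $|y_e-x_e|$ and reverse the edges with $y_e<x_e$. The result is a nonnegative circulation, so it is a sum of simple directed cycles with positive weights.

By Lemma~\ref{lem:cycle}, each of these cycles consists of a directed path $Q$ of $G$ on which $y_e>x_e$, and the reverse of a directed path $P$ of $G$ on which $x_e>y_e$. In particular $P$ is loaded, so $\ell(P)\le g_Q(z^*)$. The weighted sum of these inequalities is
\[
\sum_e\ell_e(x_e-y_e)^+\le\sum_e g_e(z^*)(y_e-x_e)^+.
\]
Summing Lemma~\ref{lem:edge} over the edges now gives $SC(\xx)\le\rho\,SC(\yy)$.

For tightness, let $r$ be a level in $\rr$ with $q_d(r)=\rho$, and take a game~\eqref{eq:twolink} at loads $(\tau-1,1-\sigma)$. Put a small mass of every other type on a link that it weakly prefers, and complete the loads with the indifferent agents of level $r$. This is an equilibrium, and it achieves the fraction in~\eqref{eq:q}.

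To place this game in $G$, choose two routes that coincide except on two internally disjoint segments. They exist in any acyclic network with two routes. Put $c_1$ on one edge of the first segment and $c_2$ on one edge of the second. Give the other edges of these routes cost $0$, and all remaining edges a sufficiently large constant cost.
\end{proof}

\begin{corollary}\label{cor:affine}
For a symmetric affine game on a chain of ladders,
\[
\CPoA(\GG,\rr)\le\frac{\gamma^2}{4(\gamma-1)},\qquad\text{where }\gamma=\max\{r_{\max},\,4/r_{\min}\}.
\]
In particular, the price of anarchy is at most $4/3$ for every mixture of levels in $[1,4]$.
\end{corollary}

This follows from Lemma~\ref{lem:slopes}(d). Whenever $r_{\max}>2$ it is strictly below the worst case of~\eqref{eq:old}, since $q_1(r)<r/2$ for $r>2$. The next example explains why Theorem~\ref{th:main} uses $q_d(r_{\min})$ in place of $\CPoA(\GG,r_{\min})$.

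\begin{proposition}\label{prop:instance}
There is a symmetric affine game on a series-parallel network, with $\rr=(1,2)$, such that $\CPoA(\GG,\rr)>\CPoA(\GG,1)$. Thus~\eqref{eq:old} does not extend to series-parallel networks.
\end{proposition}

\begin{proof}
Take two edges $s\to v$ with costs $x$ and $2x+7$, two edges $v\to t$ with costs $x$ and $8x+2$, and an edge $s\to t$ with cost $x+7$. Level $1$ has mass $20$ and level $2$ has mass $1$.

Send $9$ units of level $1$ on the two edges of cost $x$, and $11$ units on $s\to t$. They all pay $18$, and no route is cheaper. Send level $2$ on the other two edges. Its worst-case cost is $11+18=29$, which is also minimal, and its true cost is $19$. This equilibrium has social cost $379$.

If all agents have level $1$, the mass $n$ that passes $v$ satisfies $\frac{2n+7}{3}+\frac{8n+2}{9}=28-n$. Then $n=229/23$ and everyone pays $18+\frac1{23}$. The social cost is $378+\frac{21}{23}<379$.
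\end{proof}

\section{Networks Where the Bound Fails}\label{sec:converse}

Label each vertex of a network by one of $\lab S,\lab A,\lab B,\lab T$. A route \emph{reads} the sequence of its labels, with consecutive repetitions merged. An \emph{obstruction} is such a labeling, together with an edge $f_1$ from $\lab S$ to $\lab A$, an edge $f_2$ from $\lab B$ to $\lab T$, and four routes:
\begin{itemize}
\item $Z$ reads $\lab{SABT}$ and uses both $f_1$ and $f_2$;
\item $P_1$ reads $\lab{SAT}$ and uses $f_1$, and $P_2$ reads $\lab{SBT}$ and uses $f_2$;
\item $R$ uses neither $f_1$ nor $f_2$, and reads $\lab{ST}$, $\lab{SAT}$, $\lab{SBT}$ or $\lab{SBAT}$.
\end{itemize}
The simplest obstruction is the Braess network with an extra edge from $s$ to $t$. This is the network of Brown and Marden~\cite[Example~1]{BM20}, and the next lemma adapts their game to every obstruction.

\begin{lemma}\label{lem:bad}
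Suppose that $G$ has an obstruction. For all $d\ge1$, $r\ge1$ and $\mu>0$, there is a degree-$d$ game on $G$ with $\rr=(1,r)$ and
\[
\CPoA(\GG,\rr)\ge\frac{2+\mu(r^d+1)}{(1+\mu)\big(1+(\frac{1+\mu}{2})^d\big)}.
\]
\end{lemma}

\begin{proof}
Put $z=r^d$, and give $f_1$ and $f_2$ the cost $x^d$. Every other edge of the four routes has a constant cost, determined by the labels of its ends:
\[
\begin{array}{c|c|c|c|c}
\text{equal labels, or }\lab{AB}&\lab{SB},\ \lab{AT}&\lab{SA},\ \lab{BT}&\lab{BA}&\lab{ST}\\\hline
0&1&z&z-1&z+1
\end{array}
\]
Edges outside the four routes cost $z+1$. Send mass $1$ of level $1$ on $Z$, where it pays $2$. Send mass $\mu$ of level $r$ on $R$, whose true and worst-case costs are both $z+1$.

No agent gains from a route with an outside edge. For the other routes, assign to $(\lab S,\lab A,\lab B,\lab T)$ the potentials $(0,1,1,2)$ for level $1$, and $(0,z,1,z+1)$ for level $r$. On every edge of the four routes, the worst-case cost of each level is at least the increase in its potential. So the state is an equilibrium, with social cost $2+\mu(z+1)$. Splitting all agents equally between $P_1$ and $P_2$ gives the social cost in the denominator.
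\end{proof}

\begin{theorem}\label{th:structure}
A network with no obstruction is a chain of ladders.
\end{theorem}

The proof is in the Appendix. Together with Lemma~\ref{lem:bad}, it gives the converse of Theorem~\ref{th:main}.

\begin{theorem}\label{th:char}
Fix $d\ge1$ and a network $G$. The bound~\eqref{eq:main} holds for all symmetric degree-$d$ games on $G$ and all $\rr$ if and only if $G$ is a chain of ladders.

Every other network has an affine game with $\CPoA(\GG,(1,2))\ge65/48$, and one with $\CPoA(\GG,(1,4))\ge7/4$. In both cases the right side of~\eqref{eq:main} for $d=1$ is $4/3$.
\end{theorem}

\begin{proof}
Sufficiency is Theorem~\ref{th:main}. If $G$ is not a chain of ladders, it has an obstruction and Lemma~\ref{lem:bad} applies. For $d=1$, the choices $(r,\mu)=(2,\frac15)$ and $(4,1)$ give $65/48$ and $7/4$.

Let $d\ge2$ and $r\ge2$. With $\mu=1$ the lemma gives $(r^d+3)/4$. To bound $q_d(r)$, take $\rho=1+\frac4{27}r^d$. For $\tau>1$,
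\[
\rho\tau^{d+1}-1\ge(\rho-1)\tau^3\ge\tfrac{27}{4}(\rho-1)(\tau-1)=r^d(\tau-1).
\]
So $I_d\ge r^d$, and $I_{k'}r^{-k'}\ge1$ for all $k'$ by Lemma~\ref{lem:slopes}(c). Also $D_kr^{-k}\le(k+1)2^{-k}\le1$. By Lemma~\ref{lem:slopes}(a), $q_d(r)\le1+\frac4{27}r^d$. For large $r$, both this number and $q_d(1)$ are below $(r^d+3)/4$.
\end{proof}

\section{Discussion}

\paragraph{Related work.}
The model and the question are due to Meir and Parkes~\cite{MP15}. Their later paper~\cite{MP18} gives the exact affine value for a homogeneous population. It also bounds the price of anarchy of diverse populations on series-parallel networks, up to a constant factor, by an average over the types. That bound covers general biases and depends on the masses. Ours is exact for a given range of levels. Proposition~\ref{prop:hom} is in the spirit of Roughgarden's theorem that two links are the worst case without uncertainty~\cite{R03}.

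With affine costs, level $r$ is equivalent to altruism, or to sensitivity to marginal-cost tolls, with coefficient $r-1$. On parallel networks, Chen and Kempe~\cite{CK08} and Brown and Marden~\cite{BM20} treat diverse coefficients in $[0,1]$, and Brown and Marden~\cite{BM17b} study affine games with sensitivities on both sides of the ideal value. For parallel networks, Corollary~\ref{cor:affine} overlaps with these results. For affine games on arbitrary networks, Sekar et al.~\cite{SZRZ} give the bound $4/(4r_{\min}-r_{\max}^2)$ when the denominator is positive, which excludes the range $[1,2]$. Sekar et al., and Hill and Brown~\cite{HB24}, also compare mixed and purely selfish populations within one game. Proposition~\ref{prop:instance} shows that series-parallel topology alone does not make the mixed population the better one.

Series-parallel networks are the answer to other characterization problems, including immunity to Braess's paradox~\cite{M06}, and the question of when diverse preferences are never harmful with a single commodity~\cite{CLN18}. The class in Theorem~\ref{th:char} is strictly larger. Theorem~\ref{th:structure} follows the tradition of excluding the Braess network and its relatives~\cite{D65,DM18}. Ladders built from series-parallel pieces, and networks whose cycles all consist of two directed paths, appear in work of Buhler et al.~\cite{BALC12} on deadlock avoidance. Our ladders are more restricted: the rails are plain paths and all rungs point the same way.

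\subsection{Conclusions}

In symmetric games with polynomial costs, the network alone decides whether every mixture of WCC agents inherits the guarantee of its worst type. On a chain of ladders, the two extreme levels determine the exact worst case.

Our counterexamples use levels that are well separated. We have not determined which networks satisfy~\eqref{eq:main} for a prescribed narrow range of levels. We also leave open the corresponding questions for several source--target pairs and for agents who minimize worst-case regret.

\appendix
\renewcommand{\thesection}{\Roman{section}}
\section{Proof of the Structure Theorem}

We write $P[a,b]$ for the part of a path $P$ from $a$ to $b$. Reversing all edges, and exchanging $s\leftrightarrow t$, $\lab S\leftrightarrow\lab T$ and $\lab A\leftrightarrow\lab B$, maps obstructions to obstructions. We call this symmetry \emph{reversal}.

\begin{lemma}\label{lem:acyclic}
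A network with a directed cycle has an obstruction.
\end{lemma}

\begin{proof}
Let $G'$ be a maximal acyclic union of routes. Some route $W$ has an edge outside $G'$. Take the subpath $W[v,v']$ through this edge whose ends are in $G'$ and whose other vertices are not. If $v'$ could not reach $v$ in $G'$, adding this subpath would give a larger acyclic union of routes. Hence some route $Z$ of $G'$ visits $v'$ before $v$.

Let $<$ be the order along $Z$. List the common vertices of $Z$ and $W$ in the order in which $W$ visits them. The list runs from $s$ to $t$ and is not increasing. Let $b'$ be the first entry that is immediately followed by a smaller one. Let $t'$ be the first later entry that exceeds $b'$, and let $a$ be the entry just before $t'$. Then $a<b'<t'$. Up to $b'$ the list is increasing and omits $a$, so this part has consecutive entries $s',b$ with $s'<a<b\le b'$.

Label the intervals $[s,s']$, $(s',b)$, $[b,b']$, $(b',t]$ of $Z$ by $\lab S,\lab A,\lab B,\lab T$, respectively. Off $Z$, label the vertices of $W[s',b]$ by $\lab S$, those of $W[a,t']$ by $\lab T$, and all others by $\lab A$. Let $f_1$ and $f_2$ be the edges of $Z$ that leave $s'$ and $b'$. Then $Z$ and
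\[
P_1=Z[s,a]\,W[a,t']\,Z[t',t],\qquad P_2=Z[s,s']\,W[s',b]\,Z[b,t]
\]
are as required.

Let $w$ be the last vertex of $W[b',a]$ not labeled $\lab A$. It lies on $Z$ and has label $\lab S$ or $\lab B$, so it lies on $P_2$. Also $w\ne s'$, since $W$ is simple. Put $R=P_2[s,w]\,W[w,t']\,Z[t',t]$. This is a route that reads $\lab{SAT}$ or $\lab{SBAT}$. It enters $\lab A$ from $w\ne s'$ and enters $\lab T$ from $a\neq b'$, so it avoids $f_1$ and $f_2$.
\end{proof}

\begin{restated}{Theorem}{th:structure}
A network with no obstruction is a chain of ladders.
\end{restated}

\begin{proof}
By Lemma~\ref{lem:acyclic} the network $G$ is acyclic. If an inner vertex lies on all routes, then $G$ is a series composition of two smaller networks. An obstruction in either part would extend to $G$, by labeling earlier vertices $\lab S$ and later ones $\lab T$. By induction we may therefore assume that no inner vertex lies on all routes. We show that $G$ is then a ladder.

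\medskip\noindent\emph{Step 1: reduction.}
As long as possible, merge parallel edges and suppress inner vertices that have exactly one incoming and one outgoing edge. Each remaining edge $e$ stands for a series-parallel subnetwork $G_e$. Replace $e$ by two parallel copies whenever $G_e$ is not a path, and call the result $K$. It is acyclic, and no inner vertex lies on all its routes.

Any obstruction in $K$ lifts to $G$, as follows. Represent a single edge $e$ by the path $G_e$, and mark its first edge. Represent the copies of a doubled edge by two paths across $G_e$ that coincide except on two internally disjoint segments, and mark the first edge of each segment. Vertices before a marked edge get the label of the tail of $e$, and those after it get the label of the head. Unused vertices are labeled arbitrarily. The four routes lift, with marked edges as $f_1$ and $f_2$. So $K$ has no obstruction.

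If $K$ has no inner vertex, then $G$ is series-parallel and we are done. Assume otherwise. A vertex of $K$ is a \emph{split} if it has two distinct out-neighbors, and a \emph{merge} if it has two distinct in-neighbors. Every inner vertex is at least one of these. An edge $ab$ is \emph{direct} if there is no longer path from $a$ to $b$. It is a \emph{pivot} if it is direct, $a$ is a split and $b$ is a merge.

\medskip\noindent\emph{Step 2: every route meets an end of every pivot.}
Let $ab$ be a pivot. Then $a\ne s$, since otherwise a second in-neighbor of $b$ would give a longer path from $a$ to $b$. Likewise $b\ne t$.

Let $S$ be the set of vertices other than $a,b$ that can reach $b$. Since $ab$ is direct, $a$ reaches no vertex of $S$. So no edge enters $S$ from outside, and no edge enters $S\cup\{a,b\}$ from outside. Fix a path $X$ from $s$ to $a$, with last edge $f_1$. Fix a path $Y$ from $s$ to $b$ whose last edge does not start at $a$. Except for their last vertices, $X$ and $Y$ lie in $S$.

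Suppose a route $R$ avoids $a$ and $b$. Label $S$ by $\lab S$, $a$ by $\lab A$, $b$ by $\lab B$, and the rest by $\lab T$. Let $f_2$ be any edge leaving $b$. Let $Z$ begin with $X,ab,f_2$, and let $P_2$ begin with $Y,f_2$. Let $P_1$ begin with $X$ and an edge from $a$ to a vertex other than $b$. Continue each of them to $t$ in any way. Since $R$ reads $\lab{ST}$, this is an obstruction, a contradiction.

\medskip\noindent\emph{Step 3: if $ab$ is a pivot, then no vertex reachable from $b$, including $b$, has two outgoing edges.}
Otherwise, follow the unique outgoing edges from $b$ to the first vertex $b'$ that has two outgoing edges $f_2,f_2'$, possibly parallel. Call this path $F$. As $b'$ is inner, some route $W$ avoids $b'$. Then $W$ avoids all of $F$, and so it passes through $a$ by Step~2.

Take $S,X,Y,f_1$ as in Step~2. Label $S$ by $\lab S$, $a$ by $\lab A$, the vertices of $F$ by $\lab B$, and the rest by $\lab T$. The route $P_1=X\,W[a,t]$ reads $\lab{SAT}$. Let $Z$ begin with $X,ab,F,f_2$, let $P_2$ begin with $Y,F,f_2$, and let $R$ begin with $Y,F,f_2'$. All vertices after $b'$ on these routes have label $\lab T$, by acyclicity. So $R$ reads $\lab{SBT}$ and avoids $f_1,f_2$, and again we have an obstruction.

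By reversal, no vertex that can reach $a$, including $a$, has two incoming edges.

\medskip\noindent\emph{Step 4: two trees.}
Let $U$ be the set of vertices that equal or can reach the tail of a pivot. Let $L$ be the set of vertices that equal or are reachable from the head of a pivot.

Take any inner vertex, and a longest route through it. All edges of this route are direct. Hence its first inner vertex is not a merge, and its last inner vertex is not a split and so is a merge. The first merge on the route is therefore preceded by an inner vertex that is a split, and the edge between them is a pivot. Thus $U\cup L$ contains all vertices, with $s\in U$ and $t\in L$, and both sets contain inner vertices.

By Step~3, every vertex of $U\setminus\{s\}$ has exactly one incoming edge, which comes from $U$. Every vertex of $L\setminus\{t\}$ has exactly one outgoing edge, which goes to $L$. So inner vertices of $U$ are splits and not merges, and inner vertices of $L$ are merges and not splits. Since $s\notin L$ and $t\notin U$, the two sets are disjoint. Hence $U$ induces a tree directed away from $s$, and $L$ induces a tree directed toward $t$. No tree edge is doubled, and all other edges lead from $U$ to $L$.

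\medskip\noindent\emph{Step 5: the trees are paths.}
Fix a topological order. Suppose that two distinct vertices $a,a'\in U$ have no child in the tree. Both are inner, hence splits, and their out-neighbors lie in $L$. Let $b$ and $b'$ be their earliest out-neighbors, where without loss of generality $b$ is not later than $b'$.

The edge $ab$ is direct by the choice of $b$. Since $a$ has a later out-neighbor, $b\ne t$, and so $b$ is a merge. Thus $ab$ is a pivot. But $a'$ has an out-neighbor $b''$ later than $b'$, and a route through $a'b''$ avoids both $a$ and $b$. This contradicts Step~2. So $U$ induces a path, and by reversal so does $L$.

\medskip\noindent\emph{Step 6: the remaining edges do not cross.}
Write $<$ for the order along each of the two paths. Suppose there are edges $uv'$ and $u'v$ with $u<u'$ in $U$ and $v<v'$ in $L$. Among the edges $ab$ from $U$ to $L$ with $a\ge u'$ and $b\le v$, choose one with $a$ as late as possible, and then with $b$ as early as possible. This edge is direct. Its ends are inner, so it is a pivot. The route through $uv'$ avoids $a$ and $b$, which contradicts Step~2.

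The edges from $U$ to $L$ can therefore be ordered so that their tails and their heads both advance weakly. The last vertex of $U$ is the tail of one of them, and the first vertex of $L$ is the head of one of them. Now undo the reduction. The edges of the two paths are not doubled, so they expand to paths, which are the rails. Each remaining edge, counting a doubled edge once, expands to a series-parallel rung. Hence $G$ is a ladder.
\end{proof}

\end{document}
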